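\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\Eq}{\mathbf{E}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Per}{\mathsf{Per}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[The exact bottleneck for spiked matrix models]{The exact bottleneck of Langevin dynamics\\ for spiked matrix models}
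\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the Cheeger problem for the Gibbs measure of the spherical spiked Wigner model. Slow mixing of Langevin dynamics in this model is proved by cutting the sphere along the equator orthogonal to the top eigenvector. We show that no cut does better. For every symmetric matrix, every temperature and every $N\ge3$, this equator attains the isoperimetric constant exactly, so the constant is given by a ratio of two partition functions. When the top eigenvalue is simple, the equator is the only optimal cut, and no other cut is even a local minimizer of the perimeter. For the spiked Wigner model we deduce the asymptotics of the isoperimetric constant above, at and below the critical temperature. The proof localizes to half-circles meeting the equator at right angles, and applies to any positive continuous density on the sphere that is a log-concave function of all coordinates but one.
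\end{abstract}

\maketitle

\section{Introduction}

In the spiked Wigner model, one observes the $N\times N$ matrix
\begin{align}\label{eq:spiked}
M=G+\frac{\theta}{N}vv^T\,,
\end{align}
where $G$ is a GOE matrix with limiting spectrum $[-2,2]$, and the signal $v$ lies on the sphere $\Sp_N=\mathbb S^{N-1}(\sqrt N)$. For $\theta>1$, the top eigenvalue leaves the bulk and its eigenvector $e_1$ correlates with $v$ \cite{BBP,Peche,CDF}. The model is a basic test case for local sampling algorithms on non-convex landscapes, and in particular for the Langevin dynamics on $\Sp_N$,
\begin{align}\label{eq:langevin}
dX_t=\nabla H(X_t)\,dt+\sqrt{\tfrac2\beta}\,dB_t\,,\qquad H(x)=\frac12\langle x,Mx\rangle\,,
\end{align}
whose stationary distribution is the Gibbs measure $\mu_\beta\propto e^{\beta H}$. In directional statistics, $\mu_\beta$ is called a Bingham distribution \cite{Bingham}.

Trajectories of such dynamics have been described by dynamical mean field theory \cite{BDG,LSS,DMFT}, and spectral gaps of spherical spin glasses were studied in \cite{BJ,GJ}. For \eqref{eq:spiked}, Gheissari, Grant and Yu \cite{GGY} found a transition in the mixing time at $\beta=1/\theta$. Writing $\beta=\alpha/\theta$ and taking $\theta$ large depending on $\alpha$, the mixing time is logarithmic for $\alpha<1$ and is $\exp(\Delta_{\alpha,\theta}N+o(N))$ for $\alpha>1$. Here $\Delta_{\alpha,\theta}$ is the free energy of the spiked model minus that of the null model. Their lower bound goes through an isoperimetric constant, which they estimate by testing it on one cut, the equator $\{\langle x,e_1\rangle=0\}$.

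In this paper we ask how much is lost in that step. \emph{Is the equator exactly the narrowest way to cut the Gibbs measure in two, and does the measure have any other bottleneck?}

Two kinds of existing results bear on this question.
\begin{enumerate}[(a)]
\item The inequalities of Cheeger and Buser compare the isoperimetric constant with the spectral gap. Combined with \cite{GGY}, they show that for $\alpha>1$ and large $\theta$ the equator is optimal up to a factor $e^{o(N)}$. They cannot identify a minimizer.
\item Exact minimizers are known for a short list of measures. These include the uniform measures on the sphere and on the ball \cite{BS}, Gaussian measures \cite{Borell,ST}, measures on the line \cite{BH} and, recently, mixtures of two translates of a Gaussian \cite{Liehr}.
\end{enumerate}
The examples in (b) have a product structure or a continuous group of symmetries. The measure $\mu_\beta$ typically has neither. At low temperature it is also far from log-concave, so it lies outside the setting of Kannan, Lov\'asz and Simonovits \cite{KLS}, in which one asks that half-spaces be optimal up to a universal factor.

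Nevertheless the question has an exact answer, which uses nothing about the law of $M$:
\begin{itemize}
\item The equator is an optimal cut for every symmetric matrix at every temperature.
\item If the top eigenvalue is simple, it is the only optimal cut, and every other cut can be shortened by an arbitrarily small deformation.
\end{itemize}

\subsection{Main Results}
Let $N\ge3$, and let $M$ be any real symmetric $N\times N$ matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and orthonormal eigenvectors $e_1,\dots,e_N$. We write $x_i=\langle x,e_i\rangle$, and denote the two open half-spheres and the equator by
\[
\Sp^\pm=\{x\in\Sp_N:\pm x_1>0\}\,,\qquad \Eq=\{x\in\Sp_N:x_1=0\}\,.
\]

\begin{definition}
Let $\mu$ be a probability measure on the sphere with positive continuous density $w$ with respect to the Hausdorff measure $\Hm^{N-1}$. For a set $\Omega$ of finite perimeter, with reduced boundary $\partial^*\Omega$, let
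\[
\Per_\mu(\Omega)=\int_{\partial^*\Omega}w\,d\Hm^{N-2}\,.
\]
The isoperimetric (Cheeger) constant of $\mu$ is
\[
h(\mu)=\inf_{0<\mu(\Omega)<1}\frac{\Per_\mu(\Omega)}{\min\{\mu(\Omega),1-\mu(\Omega)\}}\,.
\]
The same definitions apply on $\R^N$, with the dimensions raised by one.
\end{definition}

We refer to \cite{AFP} for sets of finite perimeter, and identify sets that differ by a null set. The perimeter is the equilibrium flux of \eqref{eq:langevin}: for smooth $\Omega$ and $X_0\sim\mu_\beta$, the probability that $X_0\in\Omega$ and $X_t\notin\Omega$ is asymptotic to $\sqrt{t/(\pi\beta)}\,\Per_{\mu_\beta}(\Omega)$ as $t\to0$. Finding the dividing surface of least flux is the basic problem of variational transition state theory \cite{VT}.

\begin{theorem}\label{thm:main}
For every $N\ge3$, every symmetric matrix $M$ and every $\beta>0$,
\begin{align}\label{eq:main}
h(\mu_\beta)=2\,\Per_{\mu_\beta}(\Sp^+)=\frac{2\,\Gamma(\frac N2)}{\sqrt{\pi N}\,\Gamma(\frac{N-1}2)}\cdot\frac{Z^{\mathsf{eq}}}{Z}\,,
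\end{align}
where $Z$ and $Z^{\mathsf{eq}}$ are the averages of $e^{\beta H}$ over $\Sp_N$ and over $\Eq$. If $\lambda_1>\lambda_2$, then $\Sp^+$ and $\Sp^-$ are the only minimizers.
\end{theorem}

On the sphere, $H$ equals a constant minus $\frac12\sum_{i\ge2}(\lambda_1-\lambda_i)x_i^2$. It is thus a concave function of $(x_2,\dots,x_N)$, and \eqref{eq:main} is a special case of the following.

\begin{theorem}\label{thm:general}
Let $N\ge3$, and let $\mu$ be a probability measure on a centered sphere in $\R^N$ with density $\exp(-U(x_2,\dots,x_N))$, where $U$ is convex and continuous on the closed ball of the same radius in $\R^{N-1}$. Then $h(\mu)=2\,\Per_\mu(\{x_1>0\})$, and for every smooth $f$,
\begin{align}\label{eq:L1}
2\,\Per_\mu(\{x_1>0\})\,\min_{c\in\R}\int|f-c|\,d\mu\le\int|\nabla f|\,d\mu\,.
\end{align}
\end{theorem}

No symmetry of $U$ is assumed. For example, one may add to $H$ any external field orthogonal to $e_1$.

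Theorem~\ref{thm:main} leaves room for secondary bottlenecks, wider than the equator but narrower than everything near them. Our next result rules these out. Call a set $\Omega$ of finite perimeter, with $0<\mu_\beta(\Omega)<1$, \emph{locally minimal} if $\Per_{\mu_\beta}(T(\Omega))\ge\Per_{\mu_\beta}(\Omega)$ for all smooth diffeomorphisms $T$ of the sphere in some $C^1$-neighborhood of the identity.

\begin{theorem}\label{thm:local}
If $\lambda_1>\lambda_2$, then at any $\beta>0$, no set other than $\Sp^+$ and $\Sp^-$ is locally minimal.
\end{theorem}

Specializing to the spiked model gives the following picture, for every $\theta$ above the spectral threshold.

\begin{corollary}\label{cor:spiked}
Let $M$ be as in \eqref{eq:spiked}, fix $\theta>1$ and $\alpha>0$, and let $\beta=\alpha/\theta$. As $N\to\infty$, the following hold.
\begin{enumerate}
\item If $\alpha<1$, then $h(\mu_\beta)\to\sqrt{\frac2\pi(1-\alpha)(1-\alpha\theta^{-2})}$ in probability. With probability $1-o(1)$, there is no locally minimal set.
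\item If $\alpha=1$, then in distribution
\[
N^{1/4}h(\mu_\beta)\to2\Big(\int_\R\exp\Big(-\frac{B}{2}y^2-\frac{1-\theta^{-2}}4y^4\Big)dy\Big)^{-1},\qquad B\sim\mathcal N\big(0,2\theta^{-2}(1-\theta^{-2})\big)\,.
\]
\item If $\alpha>1$, then $\frac1N\log h(\mu_\beta)\to-\Delta_{\alpha,\theta}$ in probability. With probability $1-o(1)$, the locally minimal sets are exactly $\Sp^+$ and $\Sp^-$.
\end{enumerate}
\end{corollary}

Lastly, the equality persists when the spherical constraint is replaced by a confining potential, as is done in \cite{BDG,LSS}.

\begin{theorem}\label{thm:soft}
Let $F:[0,\infty)\to\R$ be convex and continuous with $F(s)/s\to\infty$, and let $\mu$ be the probability measure on $\R^N$ with density proportional to $\exp(\beta H(x)-F(|x|^2))$. Then $h(\mu)=2\,\Per_\mu(\{x_1>0\})$.
\end{theorem}

\begin{remark}
With $\beta=\theta$ and $F(s)=\frac s2+\frac{\theta^2s^2}{4N}$, the measure in Theorem~\ref{thm:soft} is the posterior distribution of $v$ in \eqref{eq:spiked} under a standard Gaussian prior.
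\end{remark}

\begin{remark}
Theorem~\ref{thm:main} shows that half-spheres have the least perimeter among sets of measure $1/2$. We do not determine the sets of least perimeter for other prescribed measures.
\end{remark}

\subsection{Outline and proof ideas}
We now describe the proof of Theorem~\ref{thm:general} and the organization of the paper.

\subsubsection{Localizing to half-circles.}
The localization method \cite{GrM,LS,KLS,Klartag} reduces an isoperimetric inequality to one-dimensional inequalities along geodesics. Great circles are of little use here, since $H$ has no concavity along them. We instead project the half-sphere to the ball by forgetting $x_1$, and apply the Euclidean localization lemma there. Chords of the ball lift to half-circles meeting the equator at right angles, and the induced density $A(t)$, in the angle $t\in[0,\pi]$, is a log-concave function of $\cos t$. This is done in Section~\ref{sec:prelim}.

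These half-circles are the geodesics of the hyperbolic metric, obtained by dividing the round metric by $x_1^2$. The same conformal change, with a static potential in the role of $x_1$, underlies the comparison geometry of substatic manifolds of Borghini and Fogagnolo \cite{BF}, and this motivates our choice. In that theory volume is weighted by the potential, which here would mean replacing $\mu$ by $|x_1|\mu$. We need $\mu$ itself, and we use no results from \cite{BF}.

\subsubsection{Comparing a cut with the equator.}
Localization usually loses a constant, since it replaces every needle by the worst one. To avoid this, we compare the density at a cut with the density at the two \emph{ends} of the same half-circle, which is that half-circle's share of the equator. In Section~\ref{sec:1d} we show that if a fraction $u$ of the mass lies to the left of $t$, then
\[
A(t)\ge A(0)\cos^2\frac{\pi u}2+A(\pi)\sin^2\frac{\pi u}2\,.
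\]
In Section~\ref{sec:main} we lift this to the half-sphere. If $\Omega$ occupies a fraction $m$ of $\Sp^+$ and a fraction $s$ of $\Eq$, then its perimeter inside $\Sp^+$ is at least $s\cos^2\frac{\pi m}2+(1-s)\sin^2\frac{\pi m}2$ times the weight of the equator. If $\mu(\Omega)=1/2$, then $\Omega$ occupies a fraction $1-m$ of $\Sp^-$, and the two factors add up to exactly one, whatever $s$ and $m$ are. A second inequality of the same type handles unbalanced sets.

\subsubsection{Uniqueness and local minimizers.}
If $\lambda_1>\lambda_2$, then Theorem~\ref{thm:general} also applies to all small perturbations of $U$, and perturbing at a minimizer forces its boundary into the equator. Theorem~\ref{thm:local} is proved in Section~\ref{sec:local} by summing second variations over a family of vector fields, an idea going back to Lawson and Simons \cite{LawsonSimons}. Our fields are $x_1e_1,\dots,x_1e_N$, all of which vanish on the equator. Theorem~\ref{thm:soft} is proved in Section~\ref{sec:soft}, and Corollary~\ref{cor:spiked} in Appendix~\ref{app:spiked}.

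\section{Some preliminary geometric computations}\label{sec:prelim}

The assertions of Theorems~\ref{thm:general} and~\ref{thm:local} are invariant under dilation. In Sections~\ref{sec:prelim}--\ref{sec:local} we therefore work on the unit sphere, keeping the notation $\Sp^\pm$ and $\Eq$. We write $x=(x_1,\xi)$, with $\xi$ in the closed unit ball $\mathbf B\subset\R^{N-1}$. The measure $\mu$ has density $w(\xi)=e^{-U(\xi)}$, and we set
\[
\sigma=w\,\Hm^{N-2}|_{\Eq}\,,\qquad \Per(\Omega;O)=\int_{O\cap\partial^*\Omega}w\,d\Hm^{N-2}\,.
\]
In particular $\sigma(\Eq)=\Per_\mu(\Sp^+)$.

We use the localization lemma of Lov\'asz and Simonovits \cite[Lemma 2.5]{LS}, see also \cite{KLS}, in the following special case.

\begin{theorem}\label{thm:LS}
Let $g_1,g_2$ be continuous compactly supported functions on $\R^d$ with positive integrals. Then there are $a,b\in\R^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
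\[
\int_0^1g_i\big((1-s)a+sb\big)\,\ell(s)^{d-1}\,ds>0\,,\qquad i=1,2\,.
\]
\end{theorem}

By continuity, we may take $a\neq b$.

\begin{definition}\label{def:arc}
A weighted arc is a triple $(\gamma,I,A)$, where $I\subset[0,\pi]$ is a compact interval and
\[
\gamma(t)=(r\sin t,\ c+r\omega\cos t)\,,\qquad A(t)=\one_I(t)\,w(c+r\omega\cos t)\,\ell(\cos t)^{N-2}\,,\qquad t\in[0,\pi]\,.
\]
Here $r>0$, the vectors $c,\omega\in\R^{N-1}$ satisfy $|\omega|=1$, $c\perp\omega$ and $|c|^2+r^2=1$, the function $\ell$ is affine and nonnegative on $\cos I$, and $\int_0^\pi A\,dt=1$.
\end{definition}

The curve $\gamma$ is a half-circle on the sphere, traversed at speed $r\le1$, with both ends on $\Eq$. The density $A$ is a log-concave function of $\cos t$, and is positive in the interior of $I$.

\begin{lemma}\label{lem:localization}
Let $F_1,F_2$ be continuous functions with compact support in $\Sp^+$ and $\int F_i\,d\mu>0$. Then there is a weighted arc with $\int_0^\pi F_i(\gamma(t))A(t)\,dt>0$ for $i=1,2$.
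\end{lemma}

\begin{proof}
Parametrize $\Sp^+$ by $\xi$, so that $x_1=\sqrt{1-|\xi|^2}$ and $d\mu=w\,d\xi/x_1$. Apply Theorem~\ref{thm:LS} with $d=N-1$ to $g_i=F_iw/x_1$, extended by zero. The resulting segment meets the interior of $\mathbf B$, and we may discard the part outside $\mathbf B$. What remains is a piece of a chord $\{c+r\omega\cos t:t\in[0,\pi]\}$. Along this chord, the length element is $r\sin t\,dt=x_1\,dt$, which cancels the factor $1/x_1$. Rescaling $\ell$ gives $\int A\,dt=1$.
\end{proof}

\section{A sharp inequality on half-circles}\label{sec:1d}

For $u\in[0,1]$, define
\[
\Psi_1(u)=\cos^2\frac{\pi u}2\,,\qquad\Psi_2(u)=\min\{u,1-u\}\,.
\]
Our aim in this section is the following one-dimensional inequality.

\begin{proposition}\label{prop:1d}
Let $A:[0,\pi]\to[0,\infty)$ be a probability density which is a log-concave function of $\cos t$. Suppose that $u=\int_0^{t_0}A\,dt$ lies in $(0,1)$. Then for $\Psi\in\{\Psi_1,\Psi_2\}$,
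\begin{align}\label{eq:two-sided}
A(t_0)\ge\Psi(u)A(0)+\Psi(1-u)A(\pi)\,.
\end{align}
Moreover,
\begin{align}\label{eq:one-sided}
A(t_0)\ge\Psi(m)A(0)\qquad\text{for all }m\in[u,1]\,.
\end{align}
\end{proposition}

We first treat densities that are log-affine in $\cos t$.

\begin{lemma}\label{lem:exponential}
Let $A(t)=Ce^{k\cos t}$ with $C,k>0$, and let $u=u(t)=\int_0^tA\big/\int_0^\pi A$. Then for all $t\in[0,\pi]$,
\begin{align}
A(t)&\ge A(0)\cos^2\frac{\pi u}2+A(\pi)\sin^2\frac{\pi u}2\,,\label{eq:exp1}\\
A(t)&\ge\min\{\tfrac12,1-u\}\,\big(A(0)+A(\pi)\big)\,.\label{eq:exp2}
\end{align}
\end{lemma}

\begin{proof}
By homogeneity, assume $\int_0^\pi A=1$. Write $y=\cos t$, and define $\psi=\psi(t)\in[0,\pi]$ by $e^{ky}=\cosh k+\sinh k\cos\psi$. Equivalently,
\[
A(t)=A(0)\cos^2\frac\psi2+A(\pi)\sin^2\frac\psi2\,.
\]
As $A(0)>A(\pi)$, the bound \eqref{eq:exp1} says that $\psi\le\pi u$. We have
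\[
\psi'\sinh k\sin\psi=ke^{ky}\sin t\,,\qquad\sinh^2k\sin^2\psi=(e^k-e^{ky})(e^{ky}-e^{-k})\,,\qquad u'=Ce^{ky}\,.
\]
Since $\sin^2t=(1-y)(1+y)$, it follows that
\[
\Big(\frac{d\psi}{du}\Big)^{-2}=\frac{C^2}{k^2}\cdot\frac{e^k-e^{ky}}{1-y}\cdot\frac{e^{ky}-e^{-k}}{1+y}\,.
\]
The last two factors are difference quotients of the convex function $y\mapsto e^{ky}$. They increase with $y$, and so decrease with $u$. Thus $\psi$ is a convex function of $u$. It equals $0$ at $u=0$ and $\pi$ at $u=1$, whence $\psi\le\pi u$.

We prove \eqref{eq:exp2} in three ranges. If $u\le1/2$, it follows from \eqref{eq:exp1} and $A(0)>A(\pi)$. Next let $t\ge\pi/2$. Since the sine decreases on $[\pi/2,\pi]$, for $0\le s\le\pi-t$ we have
\[
\cos t-\cos(t+s)=\int_t^{t+s}\sin\ \ge\int_{\pi-s}^\pi\sin\ =1-\cos s\,.
\]
Using this, and then the fact that $z\mapsto e^{-z}\cosh z$ is decreasing,
\[
\frac{1-u}{A(t)}=\int_0^{\pi-t}e^{k(\cos(t+s)-\cos t)}ds\le\int_0^{\pi/2}e^{-k(1-\cos s)}ds\le\int_0^{\pi/2}\frac{\cosh(k\cos s)}{\cosh k}\,ds=\frac1{A(0)+A(\pi)}\,.
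\]
The remaining range is $1/2\le u\le u(\pi/2)$. There, $dA/du=-k\sin t$ is decreasing, so $A$ is a concave function of $u$. The affine lower bound $A\ge(1-u)(A(0)+A(\pi))$ has been proved at both ends of this range, so it holds throughout.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1d}]
Since $0<u<1$, log-concavity gives $A(t_0)>0$. The bound \eqref{eq:two-sided} is symmetric under $t\mapsto\pi-t$, so in proving it we may assume $A(0)\ge A(\pi)$. If $A(t_0)\ge A(0)$, it holds because $\Psi(u)+\Psi(1-u)\le1$.

Otherwise, choose $C,k>0$ so that $\tilde A(t)=Ce^{k\cos t}$ agrees with $A$ at $0$ and at $t_0$. By log-concavity, $A\ge\tilde A$ on $[0,t_0]$ and $A\le\tilde A$ on $[t_0,\pi]$. Hence the fraction $\tilde u$ of the mass of $\tilde A$ in $[0,t_0]$ satisfies $\tilde u\le u$, and also $\tilde A(\pi)\ge A(\pi)$. Apply Lemma~\ref{lem:exponential} to $\tilde A$ at $t_0$. The right-hand sides of \eqref{eq:exp1} and \eqref{eq:exp2} do not increase when we replace first $\tilde u$ by $u$, and then $\tilde A(\pi)$ by $A(\pi)$. This proves \eqref{eq:two-sided} for both choices of $\Psi$.

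For $\Psi_1$, which is decreasing, \eqref{eq:one-sided} follows at once. For $\Psi_2$, note that $\Psi_1(u)\ge1-u$ on $[0,1/2]$ by concavity, and $\Psi_2(u)=1-u$ on $[1/2,1]$. The two cases of \eqref{eq:two-sided} therefore give $A(t_0)\ge(1-u)A(0)\ge\Psi_2(m)A(0)$.
\end{proof}

\section{The equator is the narrowest cut}\label{sec:main}

\subsection{An inequality on the half-sphere}
Call a subset $\Omega$ of the sphere \emph{regular} if $\Omega=\{f>a\}$ for a smooth function $f$ and a regular value $a$, and $\sigma(\partial\Omega)=0$.

\begin{proposition}\label{prop:half}
Let $\Omega$ be regular, and let $m=2\mu(\Omega\cap\Sp^+)$. Then for $\Psi\in\{\Psi_1,\Psi_2\}$,
\begin{align}\label{eq:half}
\Per(\Omega;\Sp^+)\ge\Psi(m)\,\sigma(\Omega)+\Psi(1-m)\,\sigma(\Omega^c)\,.
\end{align}
\end{proposition}

\begin{proof}
If $m=0$, then the open set $\Omega$ misses $\Sp^+$ and hence $\Eq$. As $\Psi(1)=0$, the right-hand side vanishes. The case $m=1$ is the same, with the interior of $\Omega^c$ in place of $\Omega$. Assume from now on that $0<m<1$ and that \eqref{eq:half} fails. We will thicken both sides to volume integrals, localize, and contradict Proposition~\ref{prop:1d}.

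\smallskip\noindent\textbf{Step 1} (Localization).
Let $\rho$ be the signed geodesic distance to $\partial\Omega$, negative in $\Omega$. It is $1$-Lipschitz. Let $\eta(s)=\min\{1,(s-1)_+\}$, and set
\[
\tau=\Psi(m)\,\eta(-\rho/\delta)+\Psi(1-m)\,\eta(\rho/\delta)\,,
\]
which vanishes on $\{|\rho|\le\delta\}$. By monotone convergence, we can fix $\delta\in(0,1)$ such that
\begin{align}\label{eq:contra}
\int\tau\,d\sigma>(1+\delta)\,\Per(\Omega;\Sp^+)\,.
\end{align}
Below, $\eps\to0$, and constants may depend on everything except $\eps$. We use four continuous functions on the sphere:
\begin{itemize}
\item $\chi_\eps=\eps^{-1}\chi(x_1/\eps)$, where $\chi$ is a continuous probability density supported in $[1/2,1]$;
\item $\zeta_\eps=\eta(4x_1/\eps)$, which equals $0$ for $x_1\le\eps/4$ and $1$ for $x_1\ge\eps/2$;
\item $k_\eps$, with values in $[0,\frac1{2\eps}]$, equal to $\frac1{2\eps}$ on $\{|\rho|\le\eps\}$ and to $0$ on $\{|\rho|\ge\eps+\eps^2\}$;
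\item $f_\eps$, with values in $[0,1]$, equal to $1$ on $\{\rho\le-\eps\}$ and to $0$ on $\{\rho\ge\eps\}$.
\end{itemize}
Define
\[
G_\eps=\tau\chi_\eps-(1+\delta)\zeta_\eps k_\eps\,,\qquad F_\eps=\zeta_\eps(f_\eps-m_\eps)\,,
\]
where the constant $m_\eps$ is chosen so that $\int F_\eps\,d\mu=0$. Both functions have compact support in $\Sp^+$, and $m_\eps\to m$. The measures $\chi_\eps\mu$ and $k_\eps\mu$ converge weakly to $\sigma$ and to $\Per(\Omega;\cdot)$ respectively, and the latter gives no mass to $\Eq$. So \eqref{eq:contra} implies $\int G_\eps\,d\mu>0$ for small $\eps$.

Apply Lemma~\ref{lem:localization} to the two functions $G_\eps\pm\eps^{-2}F_\eps$. We obtain a weighted arc $(\gamma,I,A)$, depending on $\eps$, such that
\begin{align}\label{eq:needle}
\av{G_\eps}>\eps^{-2}|\av{F_\eps}|\,,\qquad\text{where}\quad\av{F}:=\int_0^\pi F(\gamma(t))A(t)\,dt\,.
\end{align}

\smallskip\noindent\textbf{Step 2} (The arcs do not degenerate).
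Since $\av{\tau\chi_\eps}>0$, the curve $\gamma(I)$ contains a point with $|\rho|>\delta$. For small $\eps$, it also contains a point with $|\rho|\le\eps$. Otherwise $f_\eps$ would be identically $0$ or identically $1$ on $\gamma(I)$, giving
\[
|\av{F_\eps}|\ge\min\{m_\eps,1-m_\eps\}\av{\zeta_\eps}\,,
\]
which is incompatible with \eqref{eq:needle} and the bound $G_\eps\le C\eps^{-1}\zeta_\eps$. Hence $\gamma(I)$ has length $r|I|\ge\delta/2$, so both $r$ and $|I|$ are bounded below. Also,
\[
1=\int A\,dt\ge\min w\int_{\cos I}\ell(y)^{N-2}dy\ge\min w\cdot\frac{|\cos I|}{N-1}\,\max_{\cos I}\ell^{N-2}\,,
\]
so the coefficients of $\ell$ are bounded.

We pass to a sequence $\eps\to0$ along which $r,c,\omega,\ell$ and the endpoints of $I$ converge. The limit is a weighted arc $(\gamma_0,I_0,A_0)$ of radius $r_0>0$. The densities $A$ are uniformly bounded, and converge to $A_0$ in $L^1$ and uniformly on compact subsets of the interior of $I_0$. Furthermore,
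\begin{align}\label{eq:usc}
\limsup A(t_\eps)\le A_0(t)\qquad\text{whenever }t_\eps\to t\,.
\end{align}

Since $x_1=r\sin t$ on the arc, $\{x_1\le\eps\}$ corresponds to $t$ within $C\eps$ of $0$ or $\pi$, and
\begin{align}\label{eq:chi}
\int_0^{\pi/2}\chi_\eps(\gamma(t))\,dt=\int_{\pi/2}^\pi\chi_\eps(\gamma(t))\,dt\to\frac1{r_0}\,.
\end{align}
Thus $\av{\tau\chi_\eps}\le C$, and \eqref{eq:needle} gives $\av{\zeta_\eps k_\eps}\le C$ and $|\av{F_\eps}|\le C\eps^2$. The first bound shows that $\{|\rho|\le\eps\}\cup\{x_1\le\eps\}$ has mass $O(\eps)$ on the arc. The second then yields
\begin{align}\label{eq:masses}
\av{\one\{\rho\le\eps\}}\to m\,,\qquad\av{\one\{\rho\ge-\eps\}}\to1-m\,.
\end{align}

\smallskip\noindent\textbf{Step 3} (A crossing for each end).
Write $\av{\tau\chi_\eps}=b_L+b_R$ for the contributions of $t\le\pi/2$ and $t\ge\pi/2$. Call the left end \emph{active} if $b_L>0$. In that case $I$ meets $[0,C\eps]$, and there is a sign $s_L$ such that $s_L\,\rho(\gamma(t))\ge\delta-O(\eps)$ on $[0,C\eps]$. Put $m_L=m$ if $s_L=-1$, and $m_L=1-m$ if $s_L=1$. Make the symmetric definitions at the right end. At least one end is active. Passing to a subsequence, we may assume that the set of active ends and their signs do not depend on $\eps$.

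Suppose the left end is active. Since $\tau\circ\gamma\le\Psi(m_L)$ on $[0,C\eps]$, we get from \eqref{eq:usc} and \eqref{eq:chi} that
\begin{align}\label{eq:bL}
\limsup b_L\le\Psi(m_L)A_0(0)/r_0\,.
\end{align}
By \eqref{eq:masses}, the mass of $\{s_L\rho\ge-\eps\}$ tends to $m_L<1$. Hence there is a first $t_L\in I$ with $s_L\,\rho(\gamma(t_L))=-\eps$. As $\rho\circ\gamma$ is $r$-Lipschitz, the interval
\[
J_L=[t_L-2\eps/r,\ t_L]
\]
lies in $I$, and $|\rho\circ\gamma|\le\eps$ on it. Along a further subsequence, $t_L$ converges to some $t_L^0\ge\delta$, and by \eqref{eq:masses},
\[
u_L:=\int_0^{t_L^0}A_0\,dt\le m_L<1\,.
\]
Since $0\in I_0$, the point $t^0_L$ is interior to $I_0$, and so $u_L>0$ and $A_0(t_L^0)>0$. For small $\eps$ we have $\zeta_\eps k_\eps=\frac1{2\eps}$ on $\gamma(J_L)$. Using \eqref{eq:one-sided} for the inequality, we conclude that
\begin{align}\label{eq:JL}
\int_{J_L}(\zeta_\eps k_\eps)(\gamma(t))A(t)\,dt\to\frac{A_0(t_L^0)}{r_0}\ge\frac{\Psi(m_L)A_0(0)}{r_0}\,.
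\end{align}
If the right end is active, let $t_R$ be the last $t\in I$ with $s_R\,\rho(\gamma(t))=-\eps$, and let $J_R=[t_R,t_R+2\eps/r]$. The mirror images of \eqref{eq:bL} and \eqref{eq:JL} hold, and $\int_{t_R^0}^\pi A_0\le m_R$.

\smallskip\noindent\textbf{Step 4} (Conclusion).
We claim that, along a subsequence,
\begin{align}\label{eq:final}
\limsup\av{\tau\chi_\eps}\le\liminf\av{\zeta_\eps k_\eps}\,.
\end{align}
If only one end is active, this is \eqref{eq:bL} and \eqref{eq:JL}, or their mirror images. If both are active and $J_L,J_R$ have disjoint interiors along a subsequence, we add the bounds for the two ends. This covers the case $s_L=s_R$, where $t_L\le t_R$ by definition.

In the remaining case, $s_L\ne s_R$ and the two intervals overlap. Then $m_L+m_R=1$ and $t_L^0=t_R^0$. From $u_L\le m_L$ and $1-u_L\le m_R$, we get $u_L=m_L$. Now \eqref{eq:two-sided} gives
\[
A_0(t_L^0)\ge\Psi(m_L)A_0(0)+\Psi(m_R)A_0(\pi)\,,
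\]
so the contribution of $J_L$ alone proves \eqref{eq:final}.

The right-hand side of \eqref{eq:final} is finite by Step 2 and positive by Step 3. But \eqref{eq:needle} implies $\av{\tau\chi_\eps}>(1+\delta)\av{\zeta_\eps k_\eps}$ for every $\eps$ in the sequence. This is a contradiction.
\end{proof}

\subsection{Combining the two half-spheres}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We must show that
\begin{align}\label{eq:goal}
\Per_\mu(\Omega)\ge2\sigma(\Eq)\min\{\mu(\Omega),1-\mu(\Omega)\}\,,
\end{align}
which is an equality for $\Omega=\Sp^+$. First let $\Omega$ be regular, and set
\[
m_\pm=2\mu(\Omega\cap\Sp^\pm)\,,\qquad s=\frac{\sigma(\Omega)}{\sigma(\Eq)}\,,\qquad P_\pm=\frac{\Per(\Omega;\Sp^\pm)}{\sigma(\Eq)}\,.
\]
Passing to the interior of the complement and reflecting in $x_1$ if necessary, assume that $m_++m_-\le1$ and $m_-\le m_+$. It suffices to prove $P_++P_-\ge m_++m_-$. By Proposition~\ref{prop:half} and its reflection,
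\[
P_\pm\ge\min\{m_\pm,1-m_\pm\}\qquad\text{and}\qquad P_\pm\ge L(m_\pm)\,,\quad\text{where}\quad L(m)=\tfrac12+(s-\tfrac12)\cos\pi m\,.
\]
Note that $L(m)+L(1-m)=1$. The first bound gives $P_-\ge m_-$, and finishes the proof if $m_+\le1/2$. So let $1/2<m_+\le1-m_-$.

If $s\ge1/2$, then $L$ is nonincreasing, and $P_++P_-\ge L(1-m_-)+L(m_-)=1$. If $s<1/2$, then
\[
m\mapsto L(m)+P_--m-m_-
\]
is concave on $[1/2,1-m_-]$. At the left endpoint it equals $P_--m_-\ge0$, and at the right endpoint it equals $P_--L(m_-)\ge0$. It is therefore nonnegative at $m_+$. This proves \eqref{eq:goal} for regular sets.

Now let $f$ be smooth. Almost every $a$ is a regular value by Sard's theorem, and at most countably many level sets carry $\sigma$-mass. So $\{f>a\}$ is regular for almost every $a$, and the coarea formula gives
\[
\int|\nabla f|\,d\mu\ge2\sigma(\Eq)\int_\R\min\{\mu(f>a),\mu(f\le a)\}\,da=2\sigma(\Eq)\min_c\int|f-c|\,d\mu\,.
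\]
This is \eqref{eq:L1}. Finally, if $\Omega$ has finite perimeter, there are smooth $f_j\to\one_\Omega$ in $L^1$ such that $|\nabla f_j|\,\Hm^{N-1}$ converges weakly to $\Hm^{N-2}|_{\partial^*\Omega}$. Since $w$ is continuous, \eqref{eq:goal} follows from \eqref{eq:L1} in the limit.
\end{proof}

\subsection{Uniqueness of the minimizer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After rescaling to the unit sphere, $\mu=\mu_\beta$ corresponds to
\[
U(\xi)=\frac{\beta N}2\sum_{i\ge2}(\lambda_1-\lambda_i)x_i^2+\mathrm{const}\,,
\]
which is convex. Theorem~\ref{thm:general} gives the first equality in \eqref{eq:main}. The second holds because the prefactor is twice the ratio of the areas of the equator and of $\Sp_N$.

Suppose that $\lambda_1>\lambda_2$, and that $\Omega$ is a minimizer with $p=\mu(\Omega)\in(0,1/2]$. Let $\phi=\phi(\xi)$ be a smooth function on $\R^{N-1}$ with
\begin{align}\label{eq:constraints}
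\int_\Omega\phi\,d\mu=\int_{\Omega^c}\phi\,d\mu=0\,.
\end{align}
The Hessian of $U$ is positive definite, so for small $|a|$ the function $(1+a\phi)w$ is positive and log-concave on $\mathbf B$. It is the density of a probability measure which still gives mass $p$ to $\Omega$. Apply \eqref{eq:goal} to this measure. Both sides are affine in $a$ and they agree at $a=0$, so their slopes agree:
\begin{align}\label{eq:slope}
\int_{\partial^*\Omega}\phi\,w\,d\Hm^{N-2}-2p\int\phi\,d\sigma=0\,.
\end{align}
Thus, as a linear functional of an arbitrary smooth $\phi$, the left-hand side of \eqref{eq:slope} is a linear combination of the two functionals in \eqref{eq:constraints}.

View all three functionals as signed measures on $\mathbf B$. Those in \eqref{eq:constraints} are absolutely continuous. The one in \eqref{eq:slope} is carried by the projection of $\partial^*\Omega\cup\Eq$, which has finite $\Hm^{N-2}$ measure and so is Lebesgue null. It must therefore be the zero measure. Since $\sigma$ projects onto $\partial\mathbf B$, this gives $\Per(\Omega;\Sp^+\cup\Sp^-)=0$. Hence $\one_\Omega$ is almost everywhere constant on each half-sphere, and $\Omega$ is $\Sp^+$ or $\Sp^-$.
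\end{proof}

\section{Absence of other bottlenecks}\label{sec:local}

Let $K=\beta NM$, with eigenvalues $\kappa_i=\beta N\lambda_i$, so that on the unit sphere $\mu_\beta$ has density proportional to $e^{\langle x,Kx\rangle/2}$.

\subsection{A second variation identity}
On $\R^N\setminus\{0\}$, set
\[
\psi(y)=\frac{\langle y,Ky\rangle}{2|y|^2}-(N-1)\log|y|\,,\qquad g=e^\psi\,.
\]
In this subsection all derivatives are Euclidean. A smooth vector field $Y$ on $\R^N\setminus\{0\}$, homogeneous of degree one, induces for small $|s|$ a diffeomorphism of the sphere,
\[
T_s(x)=\frac{x+sY(x)}{|x+sY(x)|}\,.
\]
Let $\nu\perp x$ be the unit normal to $\partial^*\Omega$ at $x$, and let $D=I+s\,DY(x)$. By homogeneity, $Dx=x+sY(x)$. The restriction of $D$ to the hyperplane $\nu^\perp$, which contains $x$, has Jacobian $|\cof(D)\nu|$. The differential of $T_s$ is $D$, followed by projection onto $(Dx)^\perp$ and division by $|Dx|$. Its Jacobian on $x^\perp\cap\nu^\perp$ is therefore $|\cof(D)\nu|/|Dx|^{N-1}$. By the area formula, up to a constant factor,
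\begin{align}\label{eq:area}
\Per_{\mu_\beta}(T_s(\Omega))=\int_{\partial^*\Omega}\Phi_Y(s)\,d\Hm^{N-2}\,,\qquad\Phi_Y(s)=g(x+sY)\,|\cof(I+s\,DY)\nu|\,.
\end{align}

\begin{lemma}\label{lem:trace}
Let $Y_j(y)=y_1e_j$ for $1\le j\le N$, and let $Y_0(y)=y_1^2\nabla\psi(y)+y_1e_1$. Then for all orthonormal $x,\nu$,
\[
\sum_{j=1}^N\Phi_{Y_j}''(0)-\Phi_{Y_0}'(0)=-g(x)\,x_1^2\,\big(\kappa_1-\langle\nu,K\nu\rangle\big)\,.
\]
\end{lemma}

\begin{proof}
We have $\cof(I+se_je_1^T)\nu=\nu+s(\delta_{1j}\nu-\nu_je_1)$. At $s=0$, the norm of this vector has first derivative $\delta_{1j}-\nu_1\nu_j$ and second derivative $\nu_j^2(1-\nu_1^2)$. Summing over $j$,
\[
\sum_j\Phi_{Y_j}''(0)=x_1^2\Delta g+2x_1(\partial_1g-\nu_1\partial_\nu g)+(1-\nu_1^2)g\,.
\]
For any $Y$, we have $\Phi_Y'(0)=\dv(gY)-g\langle\nu,DY\nu\rangle$. Thus
\[
\Phi_{Y_0}'(0)=x_1^2\Delta g+2x_1(\partial_1g-\nu_1\partial_\nu g)+(1-\nu_1^2)g+g\big(x_1\partial_1\psi-x_1^2\nabla^2\psi(\nu,\nu)\big)\,.
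\]
It remains to substitute
\[
\partial_1\psi=\big(\kappa_1-\langle x,Kx\rangle-(N-1)\big)x_1\,,\qquad\nabla^2\psi(\nu,\nu)=\langle\nu,K\nu\rangle-\langle x,Kx\rangle-(N-1)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $\Omega$ is locally minimal, then for every $Y$ the function \eqref{eq:area} has zero first derivative and nonnegative second derivative at $s=0$. As $x$ and $\nu$ are orthonormal, $x_1^2+\nu_1^2\le1$, and so
\[
\kappa_1-\langle\nu,K\nu\rangle\ge(\kappa_1-\kappa_2)(1-\nu_1^2)\ge(\kappa_1-\kappa_2)x_1^2\,.
\]
Integrating Lemma~\ref{lem:trace} over $\partial^*\Omega$ gives $(\kappa_1-\kappa_2)\int_{\partial^*\Omega}x_1^4\,g\,d\Hm^{N-2}\le0$. Hence $\Omega$ has no perimeter in $\Sp^+\cup\Sp^-$, and it is a half-sphere.
\end{proof}

\subsection{Local minimality of the equator}
For $y\in\Eq$, let $W(y)=\kappa_1-\langle y,Ky\rangle-(N-2)$.

\begin{lemma}\label{lem:equator}
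Suppose that $\kappa_1>\kappa_2$. If $\int W\,d\sigma<0$, then $\Sp^\pm$ are not locally minimal. If $\sum_{i\ge2}(\kappa_1-\kappa_i)^{-1}\le1$, then they are locally minimal.
\end{lemma}

\begin{proof}
A diffeomorphism $C^1$-close to the identity maps $\Eq$ to a graph $\{(\sin\phi(y),y\cos\phi(y)):y\in\Eq\}$ with $\|\phi\|_{C^1}$ small, where we identify $\Eq$ with the unit sphere of $\R^{N-1}$. The weighted area of this graph is
\[
\int\cos^{N-3}\phi\,\sqrt{\cos^2\phi+|\nabla\phi|^2}\ e^{(\kappa_1-\langle y,Ky\rangle)\sin^2\phi/2}\,d\sigma=\sigma(\Eq)+\tfrac12Q(\phi)+O\big(\|\phi\|_{C^1}^2\|\phi\|_{H^1}^2\big)\,,
\]
where $Q(\phi)=\int(|\nabla\phi|^2+W\phi^2)\,d\sigma$. Taking $\phi$ to be a small constant proves the first claim.

For the second, let $R$ be the diagonal matrix with entries $(\kappa_1-\kappa_i)^{-1}$, $i\ge2$, and let $f(y)=\langle y,Ry\rangle^{1/2}$. Let $L_\Eq$ be the weighted Laplacian of $(\Eq,\sigma)$. Since $f$ is homogeneous of degree one, in terms of Euclidean derivatives on $\R^{N-1}$ we have
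\[
(-L_\Eq+W)f=-\Delta f+\langle R^{-1}y,\nabla f\rangle=\frac{1-\tr R}f+\frac{|Ry|^2}{f^3}\ge cf\qquad\text{on }\Eq\,,
\]
for some $c>0$. Integrating by parts,
\[
Q(\phi)=\int f^2|\nabla(\phi/f)|^2\,d\sigma+\int\frac{(-L_\Eq+W)f}{f}\,\phi^2\,d\sigma\ge c\int\phi^2\,d\sigma\,.
\]
As $W$ is bounded, this implies $Q(\phi)\ge c'\|\phi\|_{H^1}^2$ for some $c'>0$, which dominates the error term.
\end{proof}

\section{Soft spherical constraints}\label{sec:soft}

We deduce Theorem~\ref{thm:soft} from Theorem~\ref{thm:general} by viewing $\R^N$ as a limit of large spheres in $\R^{N+1}$.

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
With $\xi=(x_2,\dots,x_N)$, the density of $\mu$ is proportional to $e^{-U(\xi,|x|^2)}$, where
\[
U(\xi,s)=F(s)-\frac{\beta\lambda_1}2s+\frac\beta2\sum_{i\ge2}(\lambda_1-\lambda_i)x_i^2\,.
\]
This function is convex, and $U(\xi,s)\ge s-C$. Consider the sphere
\[
\{(x,z)\in\R^{N+1}:|x|^2+z^2=2Rz\}
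\]
of radius $R$, with density proportional to $e^{-U(\xi,2Rz)}$. This density is a log-concave function of the coordinates other than $x_1$, so \eqref{eq:L1} applies. We apply it to a function $f\in C_c^\infty(\R^N)$ of $x$ alone, whose spherical gradient has norm at most $|\nabla f(x)|$.

Let $R\to\infty$. The region $\{z\ge R/2\}$ contributes $O(R^Ne^{-R^2})$ to each of the unnormalized integrals involved. The rest of the sphere is a graph $z=z_R(x)$, whose area element is at most $2$ and tends to $1$, and $|x|^2\le2Rz_R(x)\to|x|^2$. The same is true of the equator. By dominated convergence, \eqref{eq:L1} holds for $\mu$ and all $f\in C_c^\infty(\R^N)$.

Given $\Omega$ with $\Per_\mu(\Omega)<\infty$, apply this to a mollification of $\one_\Omega$, multiplied by a smooth $1$-Lipschitz cutoff with values in $[0,1]$ that equals one on a large ball. Removing first the mollification and then the cutoff gives
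\[
\Per_\mu(\Omega)\ge2\,\Per_\mu(\{x_1>0\})\min\{\mu(\Omega),1-\mu(\Omega)\}\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.

\bibitem{BDG} G. Ben Arous, A. Dembo, and A. Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields} 120, 2001.

\bibitem{BJ} G. Ben Arous and A. Jagannath. Spectral gap estimates in mean field spin glasses. \emph{Comm. Math. Phys.} 361, 2018.

\bibitem{Bingham} C. Bingham. An antipodally symmetric distribution on the sphere. \emph{Ann. Statist.} 2, 1974.

\bibitem{BH} S. G. Bobkov and C. Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.} 25, 1997.

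\bibitem{BS} J. Bokowski and E. Sperner, Jr. Zerlegung konvexer K\"orper durch minimale Trennfl\"achen. \emph{J. Reine Angew. Math.} 311/312, 1979.

\bibitem{Borell} C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 1975.

\bibitem{BF} S. Borghini and M. Fogagnolo. Comparison geometry for substatic manifolds and a weighted isoperimetric inequality. arXiv:2307.14618.

\bibitem{CDF} M. Capitaine, C. Donati-Martin, and D. F\'eral. The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. \emph{Ann. Probab.} 37, 2009.

\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau, and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 2012.

\bibitem{GGY} R. Gheissari, C. Grant, and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.

\bibitem{GJ} R. Gheissari and A. Jagannath. On the spectral gap of spherical spin glass dynamics. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 55, 2019.

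\bibitem{GrM} M. Gromov and V. D. Milman. Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. \emph{Compositio Math.} 62, 1987.

\bibitem{GM} A. Guionnet and M. Ma\"ida. A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 2005.

\bibitem{KLS} R. Kannan, L. Lov\'asz, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13, 1995.

\bibitem{Klartag} B. Klartag. Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} 249, 2017.

\bibitem{LawsonSimons} H. B. Lawson, Jr. and J. Simons. On stable currents and their application to global problems in real and complex geometry. \emph{Ann. of Math.} 98, 1973.

\bibitem{LSS} T. Liang, S. Sen, and P. Sur. High-dimensional asymptotics of Langevin dynamics in spiked matrix models. \emph{Inf. Inference} 12, 2023.

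\bibitem{Liehr} L. Liehr. Cheeger's isoperimetric problem for Gaussian mixtures. arXiv:2602.14724.

\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.

\bibitem{DMFT} \emph{Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model}. arXiv:2612.23526.

\bibitem{Peche} S. P\'ech\'e. The largest eigenvalue of small rank perturbations of Hermitian random matrices. \emph{Probab. Theory Related Fields} 134, 2006.

\bibitem{ST} V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. \emph{Zap. Nau\v{c}n. Sem. LOMI} 41, 1974.

\bibitem{VT} E. Vanden-Eijnden and F. A. Tal. Transition state theory: variational formulation, dynamical corrections, and error estimates. \emph{J. Chem. Phys.} 123, 2005.

\end{thebibliography}

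\appendix

\section{Equilibrium asymptotics for the spiked matrix model}\label{app:spiked}

Here we prove Corollary~\ref{cor:spiked}, working again on $\Sp_N$. Let $\theta>1$ and $\lambda_\theta=\theta+1/\theta$. Limits are in probability unless stated otherwise. We use the following known facts.
\begin{enumerate}[(i)]
\item We have $\lambda_2\to2$ and $\lambda_N\to-2$, and $\sqrt N(\lambda_1-\lambda_\theta)$ converges in distribution to $\mathcal N(0,2(1-\theta^{-2}))$ \cite{CDF}.
\item Uniformly on compact subsets of $(2,\infty)$,
\[
\frac1N\sum_{i\ge2}\frac1{z-\lambda_i}=s(z)+o(N^{-1/2})\,,\qquad s(z)=\frac{z-\sqrt{z^2-4}}2\,,
\]
and the derivatives in $z$ converge. This follows from eigenvalue rigidity for $G$ \cite{EYY} and interlacing. For $0<b<1$, we have $s(b+1/b)=b$ and $s'(b+1/b)=-b^2/(1-b^2)$.
\item The quantity $\frac1N\log Z^{\mathsf{eq}}$ converges to the null free energy, which is $\beta^2/4$ for $\beta\le1$ and $\beta-\frac34-\frac12\log\beta$ for $\beta>1$. For $\alpha>1$,
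\[
\frac1N\log Z\to\frac{\beta\lambda_\theta}2-\frac1{4\theta^2}-\frac12\log\alpha-\frac12\,.
\]
See \cite{GM} and \cite[Section 4]{GGY}. The second limit minus the first is $\Delta_{\alpha,\theta}$.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:spiked}]
Suppose first that $\alpha>1$. The asymptotics of $h(\mu_\beta)$ follow from \eqref{eq:main} and (iii). By (i) and (ii),
\[
\sum_{i\ge2}\frac1{\kappa_1-\kappa_i}\to\frac{s(\lambda_\theta)}\beta=\frac1\alpha<1\,.
\]
Lemma~\ref{lem:equator} and Theorem~\ref{thm:local} complete the proof of item (3).

Now let $\alpha\le1$, so that $\beta<1$. Choose $z>\lambda_2$ so that the numbers $v_i=(\beta(z-\lambda_i))^{-1}$, $i\ge2$, sum to $N$. By (ii), $z=\beta+1/\beta+o(N^{-1/2})$. With probability $1-o(1)$, the $v_i$ lie in a fixed interval $[c,C]\subset(0,\infty)$, and $\frac1N\sum v_i^2\to(1-\beta^2)^{-1}$.

Given $M$, let $q$ be the density of $V=\sum_{i\ge2}v_ig_i^2$, where the $g_i$ are independent standard Gaussians. The characteristic function of $V$ is bounded in modulus by $(1+4c^2t^2)^{-(N-1)/4}$. The central limit theorem and Fourier inversion therefore give, uniformly in $a\in\R$,
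\begin{align}\label{eq:llt}
\sqrt N\,q(N+a\sqrt N)\to\sqrt{\frac{1-\beta^2}{4\pi}}\,e^{-(1-\beta^2)a^2/4}\,.
\end{align}
On $\Sp_N$, the weight $e^{\beta H}$ is proportional to $\exp(-\frac\beta2\sum_i(z-\lambda_i)x_i^2)$. Hence the density of $x_1$ under $\mu_\beta$, at the point $y$, is proportional to $e^{-b_Ny^2/2}q(N-y^2)$, where $b_N=\beta(z-\lambda_1)$. Its value at $y=0$ is $\Per_{\mu_\beta}(\Sp^+)$, because $|\nabla x_1|=1$ on $\Eq$. By Theorem~\ref{thm:main},
\begin{align}\label{eq:h-integral}
\frac2{h(\mu_\beta)}=\int_\R e^{-b_Ny^2/2}\,\frac{q(N-y^2)}{q(N)}\,dy\,.
\end{align}

\smallskip\noindent\textbf{Case 1} ($\alpha<1$).
Here $b_N\to b=1+\beta^2-\beta\lambda_\theta=(1-\alpha)(1-\alpha\theta^{-2})>0$. By \eqref{eq:llt}, the ratio in \eqref{eq:h-integral} is bounded and tends to $1$. So the integral tends to $\sqrt{2\pi/b}$, as claimed.

By (iii) and the convexity of $\log Z^{\mathsf{eq}}$ in $\beta$, the mean of $\langle x,Mx\rangle/N$ under the Gibbs measure on $\Eq$ tends to $\beta$. In the notation of Lemma~\ref{lem:equator}, the $\sigma$-average of $W/N$ thus tends to $\beta\lambda_\theta-\beta^2-1=-b<0$. That lemma and Theorem~\ref{thm:local} show that there is no locally minimal set.

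\smallskip\noindent\textbf{Case 2} ($\alpha=1$).
Here $\beta+1/\beta=\lambda_\theta$, so by (i), $\sqrt N\,b_N$ converges in distribution to $B$. Substitute $y=N^{1/4}y'$ in \eqref{eq:h-integral}. By \eqref{eq:llt}, the ratio tends to $\exp(-(1-\theta^{-2})y'^4/4)$, and it remains to dominate the integrand.

Fix $a>0$ and let $t=a/\sqrt N$. The tilted density $\tilde q(x)=e^{-tx}q(x)/\E e^{-tV}$ has the same form as $q$, with $v_i/(1+2tv_i)$ in place of $v_i$. The bound on the characteristic function gives $\tilde q\le CN^{-1/2}$. Also $\E e^{t(N-V)}\le\exp(t^2\sum v_i^2)\le C_a$. Therefore
\[
\frac{q(N-\sqrt N\,y'^2)}{q(N)}\le C_a\,e^{-ay'^2}\,.
\]
Since $a$ is arbitrary and $\sqrt N\,b_N$ is tight, item (2) follows.
\end{proof}

\end{document}
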